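# Benefiting Little from Ambiguity: A Fourth-Power Law for Multiset and Set Decipherable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multiset decipherable code allows a string of codewords to be parsed in several ways, provided that all parses give the same multiset. Such codes can violate the Kraft inequality and so can beat the entropy. This paper determines the exponent of the violation. Over a $q$-letter alphabet, among codes whose words have at least $m$ letters, the supremum of the excess of the Kraft sum over one lies between $q^{-4m-91}$ and $O(m^8q^{-4m})$. The same bounds hold for the larger class of set decipherable codes. Over all sources with no letter probability above $\eta$, the largest gain below entropy for binary codes of either class is $\eta^4$, up to polylogarithmic factors. The Kraft inequality conjectured by Lempel, though false in general, holds whenever all lengths lie between $m$ and $4m-8\log_q m-O(1)$. In contrast, if a binary encoder may choose the order of the codewords, the largest gain for sources of entropy at most $h$ is $\log\ln h+o(1)$ bits as $h\to\infty$.

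**Index Terms:** Kraft inequality, lossless coding, multiset decipherability, multisets, set decipherability, word equations

> 110 · 11011 · 101 · 01110101 = 11011 · 01110101 · 110 · 101
>
> *— one string with two readings, in the code of Lempel [2]*

## I. Introduction

Should a receiver care which of the two readings above was intended? If the codewords spell a sentence, it should. If they name items arriving at a warehouse, both readings give the same inventory. Lempel [2] called a code *multiset decipherable* (MSD) if all its ambiguities are of this harmless kind. He conjectured that MSD codes obey the Kraft inequality, as uniquely decipherable codes do [3]. Restivo [4] disproved the conjecture.

Guzmán [5] placed MSD codes in a hierarchy of varieties of codes. It includes the *set decipherable* (SD) codes, for which only the set of codewords need be recovered; see also [6]. Burderi and Restivo [7] showed that the Kraft inequality fails in every variety except that of uniquely decipherable codes. These results show that violations occur, but they do not determine how large a violation can be.

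The size matters in the theory of unordered data of Varshney and Goyal [1]. In Section V-B of that paper, data are cut into blocks, each block is reduced to its type, and each type receives a codeword. The authors observe that the blocks could be allowed to become permuted, so that an MSD code would suffice. They set this option aside on the ground that the gain below entropy is minimal, but give no estimate. As the blocks grow, every type becomes improbable. This suggests a question: *how quickly does the gain from ambiguity vanish as the largest source probability tends to zero?*

We show that, for the most favorable sources, it vanishes as the fourth power of that probability, up to logarithmic factors. The result rests on matching bounds for the Kraft sum. Write $\kappa_q^{\rm MSD}(m)$ and $\kappa_q^{\rm SD}(m)$ for its suprema over $q$-ary codes with no word shorter than $m$. Then, for all $q\ge2$ and $m\geq1$,

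$$
q^{-4m-91}\;\le\;\kappa_q^{\rm MSD}(m)-1\;\le\;\kappa_q^{\rm SD}(m)-1\;=\;O\!\left(m^8q^{-4m}\right). \tag{1}
$$

The exponent has a simple origin. Each reading of an ambiguous string uses at least four codewords, so one such string has weight at most $q^{-4m}$. However, a code may have exponentially many ambiguous strings of each length. The main task is to show that, once their overlaps are accounted for, they contribute little more than a single shortest one could.

### A. Notation and Formalism

A *code* is a finite or countable set of nonempty words over an alphabet of size $q\ge2$. A *parse* is a finite sequence $\mathbf u$ of codewords, called its *entries*, and $[\mathbf u]$ is their concatenation. A *run* is a sequence of consecutive entries. A code is MSD if $[\mathbf u]=[\mathbf v]$ implies that $\mathbf u$ and $\mathbf v$ have the same multiset of entries. It is SD if they must have the same set of entries. Every MSD code is SD, and both properties pass to subsets.

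The length of a parse is that of its concatenation. For a set $W$ of words or of parses, let

$$W(z)=\sum_{w\in W}z^{|w|},\qquad \kappa(W)=W(1/q).$$

We call $\kappa(W)$ the *weight* of $W$; for a code it is the Kraft sum. The set of *words* obtained by concatenating members of $B$, including the empty word, is $B^*$. For $0<z<1/q$ put

$$F_B(z)=1/B^*(z).$$

Then $1-qz\le F_B(z)\le1$, and $F_B(z)$ is nonincreasing in both $z$ and $B$.

The subsets of $C$ with lengths equal to, at most, and greater than $\ell$ are $C_\ell$, $C_{\le\ell}$, and $C_{>\ell}$. Logarithms are to base 2 unless marked. Constants implied by $O(\cdot)$ are absolute unless stated otherwise.

We use two elementary facts about nonempty words [8, Ch. 1].

- **(W1)** Two words that satisfy a nontrivial relation commute, and commuting words have a common power.
- **(W2)** If $b$ is a prefix of $sb$, then it is a prefix of $sss\cdots$. It is therefore determined by $s$ and $|b|$.

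### B. Outline

Section II introduces two tools for counting ambiguities. Section III applies them to codes with words of comparable length, and Section IV removes that restriction. Section V gives a matching construction and returns to Lempel's conjecture. Section VI converts (1) into a source coding theorem. Section VII considers encoders that may sort, and then summarizes.

## II. Relations and Overhangs

Let $B$ be a finite code. A *relation* is a pair of distinct parses, its top and bottom *sides*, with the same concatenation, its *text*. A *cut* of a side is a point of the text where one of its entries starts or ends. A relation is *primitive* if its sides share no cut other than the two ends of the text. Splitting any relation at its common cuts produces at least one primitive relation. In a primitive relation, occurrences of the same codeword on opposite sides start at different points.

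Call a set $\mathcal F$ of nonempty parses *blocking* if every primitive relation has a member of $\mathcal F$ as a run of one of its sides. The first tool is the counting argument of Golod and Shafarevich [9].

**Lemma 1.** *If $\mathcal F$ is a finite blocking set for $B$ and $0<z<1/q$, then*
$$F_B(z)\le 1-B(z)+\mathcal F(z).$$

*Proof.* Let $\mathcal N$ be the set of parses with no run in $\mathcal F$. Distinct members of $\mathcal N$ have distinct concatenations, so $\mathcal N(z)\le B^*(z)<\infty$. Appending a codeword to a member of $\mathcal N$ gives either a nonempty member of $\mathcal N$, or a member of $\mathcal N$ followed by a member of $\mathcal F$. Hence
$$\mathcal N(z)B(z)\le \mathcal N(z)-1+\mathcal N(z)\mathcal F(z).$$
Divide by $\mathcal N(z)$ and use $F_B(z)\le1/\mathcal N(z)$. ∎

If $[\mathbf v]=[\mathbf u]s$, we call $s$ the *overhang* of the two parses. Overhangs are the dangling suffixes of Sardinas and Patterson [10]. They also underlie the decision procedure for multiset decipherability of Head and Weber [11]. Here we use them to describe codewords cheaply.

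A *completion* of a word $s$ is a pair of parses with $[\mathbf u']=s[\mathbf v']$. The *depth* $\delta(s)$ is the least total number of entries in a completion, or $\infty$ if there is none. For each $s$ of finite depth, fix one shortest completion and let $\Lambda(s)$ be the set of its entries. Thus $|\Lambda(s)|\le\delta(s)$.

In a relation with $n$ entries in total, the overhang of any prefix of the top and any prefix of the bottom has depth at most $n$. Indeed, the remaining entries complete it.

**Lemma 2.** *Let $B$ be SD, let $[\mathbf v]=[\mathbf u]s$, and suppose $\delta(s)<\infty$. Every codeword that occurs in exactly one of $\mathbf u$ and $\mathbf v$ belongs to $\Lambda(s)$.*

*Proof.* For the fixed completion of $s$ we have $[\mathbf u\mathbf u']=[\mathbf u]s[\mathbf v']=[\mathbf v\mathbf v']$. So $\mathbf u\mathbf u'$ and $\mathbf v\mathbf v'$ have the same set of entries. ∎

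An overhang of small depth therefore identifies every codeword on which the two prefixes disagree, up to a choice from a short list. This holds however long those codewords are.

## III. Codewords of Comparable Length

### A. Short Relations

The *shape* of a relation consists of the number of entries on each side, the pattern of equalities among the entries, and the lengths of the entries.

**Lemma 3.** *Let $B$ be a finite SD code with no word shorter than $m$. A shape with $n$ entries and text length $N$ belongs to at most $n^nq^{N-4m}$ primitive relations.*

*Proof.* Let $S$ be the set of entries, which is the same on both sides, and let $N_0\le N$ be the total length of the words in $S$. Given the shape, a relation is specified by spelling these words with $N_0$ letters. We will specify it with at most $N-4m$ letters and at most $n$ pointers into lists $\Lambda(s)$ of size at most $n$. The *saving* of a description is the number of letters by which it improves on spelling. All case distinctions below depend only on the shape, and any word not mentioned is spelled in full.

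Let the sides begin with $c_1$ and $d_1$. These are distinct, and one is a prefix of the other. By Lemma 2, their overhang and two pointers specify both. This saves $2\min(|c_1|,|d_1|)\ge2m$ letters. Also $|S|\ge3$, since otherwise (W1) would give a common power of $c_1$ and $d_1$, contrary to set decipherability.

*Case 1: some side repeats a codeword.* Then $N\ge N_0+m$, so it is enough to save $m$ more letters.

Take an earliest-starting entry $b\notin\{c_1,d_1\}$, and let it start at $x>0$. Let $y$ be the first cut of the other side at or after $x$. Primitivity gives $y>x$. The text up to $y$ is known from $c_1$ and $d_1$.

If $y-x\ge m$, the first $m$ letters of $b$ are known. Otherwise $y<N$, and an entry $c$ of the other side starts at $y$. There are three possibilities.

- If $c\in\{c_1,d_1\}$, the first $m$ letters of $b$ are again known.
- If $c=b$, then $b$ is determined by (W2).
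- Otherwise, consider the two prefixes ending with $b$ and with $c$. Each of $b,c$ occurs in exactly one of them, so their overhang and two pointers specify both words. The saving is
$$|b|+|c|-\big|x+|b|-y-|c|\big|=\min\{2|b|-(y-x),\;2|c|+(y-x)\}\ge m.$$

*Case 2: neither side repeats a codeword.* The sides are then two orderings $(c_1,\dots,c_k)$ and $(d_1,\dots,d_k)$ of $S$, and $N=N_0$.

We first show that $k\ge4$. For $k=3$, the possible primitive relations are $abc=bca$, $abc=cab$, and $abc=cba$. They say, respectively, that $a$ commutes with $bc$, that $c$ commutes with $ab$, and that $ab$ commutes with $cb$. Each contradicts set decipherability by (W1).

Put
$$P_i=\{c_1,\dots,c_i\}\setminus\{d_1,\dots,d_i\},\qquad Q_i=\{d_1,\dots,d_i\}\setminus\{c_1,\dots,c_i\}.$$
Primitivity gives $|P_i|=|Q_i|\ge1$ for $0<i<k$. The overhang of the two $i$-entry prefixes, together with pointers, specifies all of $P_i\cup Q_i$. Its length is the difference between the total lengths of $P_i$ and $Q_i$, so the saving is at least $2m|P_i|$. If some $|P_i|\ge2$, we use this description in place of that of $c_1,d_1$ and are done.

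Otherwise, describe $c_1,d_1$ as before and proceed through $i=2,\dots,k$. Write $P_{i-1}=\{\alpha\}$ and $Q_{i-1}=\{\beta\}$. The only previously seen word that $c_i$ can equal is $\beta$, and the only one that $d_i$ can equal is $\alpha$.

- If $c_i$ and $d_i$ are both new, they are equal, since otherwise $|P_i|=2$. The current overhang is known and nonempty, so (W2) determines the word.
- If $c_i=\beta$ and $d_i$ is new, the known prefix $c_1\cdots c_i$ extends $|\alpha|\ge m$ letters past the start of $d_i$. So the first $m$ letters of $d_i$ are known. The case in which $d_i=\alpha$ and $c_i$ is new is symmetric.

Each of the $k-2\ge2$ further words thus saves at least $m$ letters, and the total saving is at least $4m$. ∎

### B. Long Relations

Lemma 3 cannot be summed over all shapes, because there are too many. Moreover, set decipherability places no constraint on a relation that uses every codeword on both sides. We show instead that every long relation contains an improbable run of bounded length.

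List the entries $e_1,\dots,e_n$ of a primitive relation by starting point, taking the top first at the start of the text. Let $s_t$ be the overhang after $t$ entries. Then $s_0$ and $s_n$ are empty, and the others are nonempty. Each entry extends the side that is behind, so

$$e_{t+1}=s_ts_{t+1}\qquad\text{or}\qquad s_t=e_{t+1}s_{t+1}. \tag{2}$$

In the first case we say that $e_{t+1}$ *overtakes*. No overhang is longer than the longest codeword. In either case, adding the entry $e_{t+1}$ to a completion of $s_{t+1}$ gives a completion of $s_t$. Hence

$$\delta(s_{t+1})\ge\delta(s_t)-1. \tag{3}$$

**Lemma 4.** *An SD code $B$ with all lengths in $[m,5m]$ has a finite blocking set of weight $O(m^8q^{-4m})$.*

*Proof.* Put $L=5m$, $r=201$, and $T=q^{m/8}$. Note that $\kappa(B)\le L$. If $T<r$, then $q^m$ is bounded and the set of all one-entry parses will do. So assume $T\ge r$. We block four classes of primitive relations, writing $n$ for the number of entries and $N$ for the text length.

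*1) $N<9m$.* Each side has at most eight entries, so there are $O(m^8)$ shapes. By Lemma 3, the top sides have total weight $O(m^8q^{-4m})$.

*2) $N\ge9m$ and $n\le r$.* Every top entry also occurs on the bottom, at a different place. The shape therefore forces the letter in each position to equal the letter in some other position. This leaves at most $q^{N/2}$ texts per shape. The top sides have total weight $O(L^rq^{-9m/2})$.

*3) $n>r$ and $\delta(s_r)\le T$.* The first $r$ entries form two prefixes. Put the longer prefix in the blocking set. Its length $N'$ is at least $rm/2$.

There are $O(L^r)$ choices for the sides, equalities, and lengths of these entries, and then at most $q^L$ choices for $s_r$. By Lemma 2, there are at most $T^r$ choices for the words occurring in only one of the two prefixes. Each of the $N'$ positions is now either known or forced to agree with another of these positions. This leaves at most $q^{N'/2}$ choices. The total weight is
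$$O\!\left(L^rq^{L}T^rq^{-rm/4}\right)=O\!\left(L^rq^{-5m}\right).$$

*4) $n>r$ and $\delta(s_r)>T$.* For $0\le j<\lfloor T/r\rfloor$, let
$$\Sigma_j=\{s:\ 1\le|s|\le L,\ \ jr<\delta(s)\le(j+1)r\}.$$
These sets are disjoint and have total weight at most $L$. Fix $j$ such that $\Sigma=\Sigma_j$ has $\kappa(\Sigma)\le2rL/T$. This choice depends only on the code.

In a relation of this class, the depth falls from above $T$ to $\delta(s_n)=0$. Let $t$ be the last index with $\delta(s_t)>(j+1)r$. By (3), all of $s_{t+1},\dots,s_{t+r}$ lie in $\Sigma$.

An entry that does not overtake shortens the overhang by at least $m$. Since these overhangs are nonempty and no longer than $5m$, any five consecutive entries among $e_{t+2},\dots,e_{t+r}$ include one that overtakes. So at least 40 of these 200 entries overtake, and by (2) each of those lies in the concatenation $\Sigma\Sigma$. At least 20 of them are on the same side.

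It therefore suffices to put in the blocking set all parses with at most $r$ entries, of which at least 20 lie in $\Sigma\Sigma$. Their total weight is
$$O\!\left(L^r\kappa(\Sigma)^{40}\right)=O\!\left(L^{r+40}q^{-5m}\right).$$

Since $q\ge2$, any fixed power of $m$ is $O(q^{m/2})$. The last three classes thus contribute $O(q^{-4m})$. ∎

## IV. Codewords of Arbitrary Length

Longer codewords can be inserted one at a time. We show that each insertion lowers $F_B$ by almost the Kraft weight of the new word. The proof uses a first-occurrence decomposition in the manner of Guibas and Odlyzko [12]. Let $z_\ell=(1-q^{-\ell})/q$.

**Lemma 5.** *For every SD code $C$ and every $L\ge1$,*
$$\kappa(C_{>L})\le F_{C_{\le L}}(z_L)+O(L^2q^{-L}).$$

*Proof.* Fix $0<z<1/q$. Let $c\in C_\ell$ and $B\subseteq C_{\le\ell}\setminus\{c\}$, and write $F=F_B(z)$ and $F'=F_{B\cup\{c\}}(z)$. Let $U$ be the set of $u\in B^*$ such that no proper prefix of $uc$ lies in $B^*c$. Then $Uc$ is a prefix code.

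The words $u_1c\cdots u_jc\,v$, with $j\ge0$, $u_i\in U$, and $v\in B^*$, have unique representations of this form. Indeed, two representations agree block by block until one runs out of blocks. If the other has blocks left, the remaining word has one parse with $c$ and one without, which is impossible. Summing over $j$ gives

$$F'\le F\,\big(1-U(z)z^\ell\big). \tag{4}$$

For any $u\in B^*$, taking the shortest prefix of $uc$ in $B^*c$ gives $uc=u_0ct$ with $u_0\in U$. There are two cases.

- If $|t|<\ell$, then $t$ is empty, or $|t|$ is a period of $c$ and $t$ is a suffix of $c$.
- If $|t|\ge\ell$, then $t=t'c$, where $t'$ is a suffix of $u$. So $t'$ is a word of length less than $\ell$ followed by a member of $B^*$.

Let $a_c=\sum_j z^j$, summed over the periods $1\le j<\ell$ of $c$. Since $|u|=|u_0|+|t|$, the two cases give
$$1/F\le U(z)\big(1+a_c+\ell z^\ell/F\big).$$
With (4), this yields $z^\ell\le(F-F')(1+a_c+\ell z^\ell/F)$. Dividing by $1+a_c$ and using $(F-F')/F\le\ln(F/F')$, we get

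$$z^\ell(1-a_c)\le F-F'+\ell z^\ell\ln(F/F'). \tag{5}$$

Starting from $C_{\le\ell-1}$, insert the words of $C_\ell$ in turn and add up (5). At most $q^j$ words of length $\ell$ have period $j$, so $\sum_c z^\ell a_c\le\ell q^{-\ell}$. The logarithms telescope to at most $\ln(1/(1-qz))$.

Now take $z=z_\ell$ and put $f_\ell=F_{C_{\le\ell}}(z_\ell)$. We have $|C_\ell|z_\ell^\ell\ge\kappa(C_\ell)-\ell q^{-\ell}$ and $F_{C_{\le\ell-1}}(z_\ell)\le f_{\ell-1}$. Therefore, for $\ell\ge2$,
$$\kappa(C_\ell)\le f_{\ell-1}-f_\ell+\ell q^{-\ell}(2+\ell\ln q).$$
Summing over $\ell>L$ proves the lemma. ∎

The two ranges of length now combine to give the converse.

**Theorem 1.** *Every $q$-ary SD code $C$ with no word shorter than $m$ satisfies*
$$\kappa(C)\le1+O(m^8q^{-4m}).$$

*Proof.* Let $L=5m$ and $B=C_{\le L}$. Since $\kappa(B)\le L$, we have $B(z_L)\ge\kappa(B)-L^2q^{-L}$. Lemmas 1 and 4 then give
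$$F_B(z_L)\le1-\kappa(B)+O(m^8q^{-4m}).$$
Apply Lemma 5. ∎

## V. Achievability

To match Theorem 1, we need an ambiguous string of only about $4m$ letters. It must therefore be built from four words of nearly equal length. We obtain these from Lempel's code by a substitution, found using the induction procedure of Rauzy [13]. We then fill out the code by a variant of the Ehrenfeucht–Rozenberg completion [14]. The use of completion to push a Kraft sum past one goes back to [4].

**Theorem 2.** *For each $q\ge2$ there is a constant $\rho_q$ with the following property. For every $m\ge1$, some finite $q$-ary MSD code has all lengths in $[m,\rho_qm]$ and Kraft sum at least $1+q^{-4m-91}$.*

*Proof.* *1) Lempel's code.* Let $a=110$, $b=11011$, $c=101$, and $d=01110101$. A primitive relation must begin with $a$ against $b$, leaving the overhang $11$. Continuing with $a$ leads to the overhangs $0$ and $1110101$, where no codeword fits. Continuing with $b$ forces
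$$11\xrightarrow{b}011\xrightarrow{d}10101\xrightarrow{c}01\xrightarrow{d}110101\xrightarrow{a}101\xrightarrow{c}\text{empty}.$$
The only primitive relation is thus $abcd=bdac$, and the code is MSD.

*2) Equalizing the lengths.* Let $k\ge0$ be least with $13k+16\ge m$. Put $X=(db)^kda$, and let $D$ consist of
$$w_1=bX,\qquad w_2=bXb,\qquad w_3=cXbcd,\qquad w_4=Xbcd.$$
Their lengths are $13k+16$, $13k+21$, $13k+30$, and $13k+27$. Their total length $N$ is at most $4m+90$.

Lempel's relation gives $Xbcd=(db)^kd\,bdac=dbXc$. Hence
$$w_1w_2w_3w_4=bXbXbc\,(Xbcd)\,Xbcd=bXbXbc\,(dbXc)\,Xbcd=w_2w_4w_1w_3. \tag{6}$$

Regard each $w_i$ as a vector of multiplicities of $a,b,c,d$. Then $w_2-w_1=b$, $w_3-w_4=c$, and $w_4-w_1=c+d$, while $w_1$ contains $a$ once. The four vectors are therefore linearly independent. A word of $D^*$ determines its multiset over $\{a,b,c,d\}$, and so also its multiset over $D$. Thus $D$ is MSD.

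By (6), the lexicographically last parse of a word of $D^*$ has no run $(w_1,w_2,w_3,w_4)$. Let $W$ be the set of parses with no such run. The run cannot overlap itself, so splitting an arbitrary parse at its occurrences gives
$$\frac1{1-D(z)}=\frac{W(z)}{1-z^NW(z)}.$$
This is valid at $z=1/q$, since $\kappa(D)<1$. Writing $M=\kappa(D^*)$, we conclude that

$$1/M\ge1/\kappa(W)=1-\kappa(D)+q^{-N}. \tag{7}$$

*3) Completion.* Let $y=0001$, and let $V$ be the set of $q$-ary words not containing $y$. No concatenation of $a,b,c,d$ contains $000$, so $D^*\subseteq V$.

The word $y$ cannot overlap itself. Hence every word has a unique expression $v_0yv_1\cdots yv_j$ with *stretches* $v_i\in V$. This gives $V(z)=1/(1-qz+z^4)$ and $\kappa(V)=q^4$. Put
$$U=V\setminus D^*,\qquad Y=(yV)^m\,y\,(Uy)^*,\qquad C=D\cup Y.$$
All words of $C$ have length at least $m$.

In any parse over $C$, the first occurrence of $y$ in the text starts the first entry from $Y$. That entry includes the next $m$ occurrences of $y$. From the last of these onward, it ends at the first $y$ that is followed by a stretch in $D^*$. Repeating this rule locates all entries from $Y$. The remaining stretches lie in $D^*$, so $C$ is MSD.

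Since $\kappa(yV)=1$ and $\kappa(U)=q^4-M$,
$$\kappa(Y)=\frac{q^{-4}}{1-q^{-4}(q^4-M)}=\frac1M.$$
By (7), $\kappa(C)\ge1+q^{-N}\ge1+q^{-4m-90}$.

*4) Truncation.* At most $q^3(q^4-1)^{\lfloor n/4\rfloor}$ words of length $n$ avoid $y$, so the series $V(z)$ converges beyond $1/q$. Also $U(z)\le V(z)-1$, and $z^4(V(z)-1)=1-q^{-4}$ at $z=1/q$. There are consequently $\zeta>1/q$ and $\beta<\infty$, depending only on $q$, such that
$$Y(\zeta)=\frac{(\zeta^4V(\zeta))^m\,\zeta^4}{1-\zeta^4U(\zeta)}\le\beta^m.$$
It follows that $\kappa(Y_{>L})\le\beta^m(q\zeta)^{-L}$. Choose an integer $\rho_q\ge30$ for which this is at most $\frac12q^{-4m-90}$ whenever $L=\rho_qm$. Then $C_{\le L}$ contains $D$ and is the required code. ∎

Theorems 1 and 2 prove (1). They also recover a substantial part of Lempel's conjecture.

**Corollary 1.** *There is an absolute constant $\gamma$ such that the following hold for every $q$-ary SD code with shortest length $m$.*

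1. *If no word is longer than $4m-8\log_qm-\gamma$, the code satisfies the Kraft inequality.*
2. *If $q^m\ge\gamma$, increasing the length of a single shortest word by one gives a list of lengths that satisfies the Kraft inequality.*

*Proof.* If the longest length is $L$, the Kraft sum is a multiple of $q^{-L}$. Under the first hypothesis, with $\gamma$ large, Theorem 1 makes it less than $1+q^{-L}$. It is therefore at most one. The change in the second part lowers the Kraft sum by at least $q^{-m}/2$. This exceeds the error term in Theorem 1 when $q^m$ is large. ∎

By Theorem 2, the length bound in the first part cannot be replaced by $\rho_qm$, even for MSD codes.

## VI. The Gain Below Entropy

Take $q=2$. A discrete source $p$ of finite entropy is encoded by assigning distinct codewords to its letters of positive probability. We identify each letter with its codeword. The *gain* is
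$$G=H(p)-\sum_cp(c)|c|=\sum_cp(c)\log\frac{2^{-|c|}}{p(c)}.$$
Jensen's inequality gives $G\le\log\kappa(C)$, with equality when $p(c)=2^{-|c|}/\kappa(C)$.

Let $\Gamma^{\rm MSD}(\eta)$ and $\Gamma^{\rm SD}(\eta)$ be the suprema of $G$ over codes of the indicated class and sources with $\max_cp(c)\le\eta$. Theorem 1 does not apply directly, because a code for such a source may contain short words. We show that any such word erases the gain.

**Theorem 3.** *For $0<\eta\le1/2$,*
$$2^{-95}\eta^4\le\Gamma^{\rm MSD}(\eta)\le\Gamma^{\rm SD}(\eta)=O\!\left(\eta^4\log^{28}(1/\eta)\right).$$

*Proof.* Put $\lambda=\log(1/\eta)$. For the lower bound, take the code of Theorem 2 with $m=\lceil\lambda\rceil$, and let $p(c)=2^{-|c|}/\kappa(C)\le\eta$. Then
$$G=\log\kappa(C)\ge2^{-4m-91}\ge2^{-95}\eta^4.$$

For the upper bound, Theorem 1 with $m=1$ covers any bounded range of $\lambda$, so assume that $\lambda$ is large. Let $L=\lfloor\lambda-2\log\lambda\rfloor$. Then $\eta\lambda^2\le2^{-L}<2\eta\lambda^2$.

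Some $\ell\le L$ has $\kappa(C_\ell)\ge\kappa(C_{\le L})/L$. Words of equal length form a uniquely decipherable code, and $(1-2^{-L})^L\ge1/2$. Hence
$$F_{C_{\le L}}(z_L)\le1-|C_\ell|z_L^\ell\le1-\frac{\kappa(C_{\le L})}{2\lambda}.$$
Lemma 5 now gives

$$\kappa(C_{>L})+\frac{\kappa(C_{\le L})}{2\lambda}\le1+O(\lambda^4\eta). \tag{8}$$

Write $x_c=2^{-|c|}/p(c)$. For $|c|>L$ we use $\ln x_c\le x_c-1$. For $|c|\le L$ we have $x_c\ge\lambda^2$, so $\ln x_c\le x_c/(4\lambda)-1$. Averaging over $p$ and applying (8),
$$G\ln2\le\kappa(C_{>L})+\frac{\kappa(C_{\le L})}{4\lambda}-1\le O(\lambda^4\eta)-\frac{\kappa(C_{\le L})}{4\lambda}.$$

If $G>0$, it follows that $\kappa(C_{\le L})=O(\lambda^5\eta)$. Then every codeword has $2^{-|c|}=O(\lambda^5\eta)$. Apply Theorem 1 with $m$ equal to the smaller of $\lceil\lambda\rceil$ and the shortest length. This gives
$$G\le\log\kappa(C)=O\big(\lambda^8(\lambda^5\eta)^4\big). \qquad ∎$$

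We can now return to the setting of [1]. Let each source letter be the type of a block of $K$ i.i.d. draws from a fixed parent distribution on $J\ge2$ letters of positive probability. By Stirling's formula, the largest multinomial probability is $O(K^{-(J-1)/2})$. Allowing the blocks to become permuted, by using an MSD code, therefore gains at most
$$O\!\left(K^{-2(J-1)}\log^{28}K\right)$$
bits per block below entropy, with a constant depending on the parent. For Bernoulli multisets the bound is $K^{-2+o(1)}$. This is an upper bound only, since the sources that attain the lower bound in Theorem 3 are tailored to their codes.

## VII. Concluding Comments: From Scrambling to Sorting

### A. Encoders That Choose the Order

An MSD code must work for every order in which its words arrive. An encoder that holds all the data could choose the order. Call a code *sortable* if each finite multiset of codewords can be assigned an ordering so that different multisets give different strings. The fourth-power law fails for this class, as a short argument with the classical Lyndon factorization shows.

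**Theorem 4.** *Over binary sortable codes and sources of entropy at most $h$, the supremum of the gain is $\log\ln h+o(1)$ as $h\to\infty$. This remains true if all source probabilities must be at most a fixed $\eta>0$.*

*Proof.* Comparing multisets with strings gives $\prod_c(1-z^{|c|})^{-1}\le(1-2z)^{-1}$ for $0<z<1/2$. Hence $C(z)\le\ln(1/(1-2z))$. With $\bar\ell$ denoting the expected length, Jensen's inequality gives
$$G\le\log C(z)+\bar\ell\log\frac1{2z}.$$
If $G>0$, then $\bar\ell<h$. Taking $1-2z=1/(h\ln h)$ proves the upper bound.

Every string is uniquely a nonincreasing concatenation of Lyndon words, and there are $2^\ell/\ell+O(2^{\ell/2})$ binary Lyndon words of length $\ell$ [8, Ch. 5]. Those of length at most $h-1$ thus form a sortable code with fewer than $2^h$ words and Kraft sum $\ln h+O(1)$. The source $p(c)=2^{-|c|}/\kappa(C)$ has gain $\log\ln h+o(1)$, and its largest probability tends to zero. ∎

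### B. Remaining Questions

The constants and logarithmic powers above have not been optimized. In particular, the constant in Theorem 1 is very large, and the theorem gives no useful numerical bound for small $q^m$. We do not know whether the factor $m^8$ can be removed. Nor do we know the asymptotic ratio of longest to shortest length at which the Kraft inequality first fails. Corollary 1 and Theorem 2 place it between $4$ and $\rho_q$.

### C. Summary

For codes with no word shorter than $m$, multiset decipherability permits a Kraft excess of $q^{-(4+o(1))m}$ as $m\to\infty$ (Theorem 2). Even set decipherability permits no better exponent (Theorem 1). For sources with no probability above $\eta$, the largest gain of a binary code below entropy is $\eta^{4+o(1)}$ as $\eta\to0$ (Theorem 3). This confirms and quantifies the assessment in [1]. When the encoder may also choose the order, the gain does not vanish with $\eta$, and its supremum grows doubly logarithmically with the entropy (Theorem 4).
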